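# Noise-Driven Drift and the Limiting State of Two Online Quantum State Reconstruction Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how two online reconstruction algorithms, OPG-ADMM and KF-QSE, treat the part of a quantum state that their measurement window does not see. We assume that the true state settles and that some full-rank state fits the noiseless data. For both algorithms, Gaussian noise of size $\sigma$ then drives the unseen part along a deterministic curve, with parameter $\sigma\sqrt{2\ln k}$ at sampling time $k$. Starting at a rank-deficient true state, the normalized distance grows like $\sigma^2\ln k$, with an explicit constant. At long times the estimate concentrates on the data-consistent states around which the largest noise ellipsoid fits. For OPG-ADMM with penalty $\sqrt T$, the final estimate becomes independent of the true state, even with complete measurements. Finally, a two-qubit system is solved exactly. There the two algorithms create correlations of opposite signs from pure noise, and both turn a separable state into an entangled estimate.

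## I. Introduction

Online quantum state reconstruction updates a density matrix as weak measurement results arrive. Two methods for this task, due to Zhang, Cong and co-workers, are the online proximal gradient alternating direction method of multipliers (OPG-ADMM) and Kalman filtering-based quantum state estimation (KF-QSE). Each applies a linear correction and then projects onto the density matrices. Cong and Qin [1] compared them. They stated an $O(T^{-1/2})$ error bound for the first and an $O(T^{-1})$ bound with a residual term for the second.

The experiment in [1] uses a window of 40 measurements for a state with 255 parameters. Once the window is full, the sampling matrix is constant, so the correction never acts in at least 215 directions. The projection does act in them. Where does it take the estimate, and how fast?

Several lines of work are close to this question. Youssry et al. [2] proved convergence of a different online estimator with complete measurements. Zhang et al. [3] bounded the tracking error of online proximal ADMM. Schwemmer et al. [4] showed that enforcing positivity biases batch tomography, and the Horodeckis [5] showed that maximum entropy inference can produce false entanglement. Hermer et al. [6] proved that random averaged iterations converge in law to some invariant measure whenever one exists. Li et al. [7] and Shalova et al. [8] derived the noise-driven motion of gradient descent along a smooth set of minimizers, and Stéphanovitch and Stromme [9] applied this theory to matrix sensing. For label noise that motion comes from variation of the Hessian, which is constant in the present problem.

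To our knowledge, the drift caused by the projection has not been described. This paper identifies its path, its time scale and its destination. The displacement does not vanish with the noise; smaller noise only delays it. The proof first gives one energy inequality for both algorithms, then converts Gaussian extreme values into a shrinking constraint, and finally compares the estimate with a sweeping process of Moreau [10]. We use standard ideas from ADMM energy estimates [11], Fejér monotonicity and error bounds [12], and backward iteration [13]. Lemma 4 is a quantitative form of the Gaussian convex hull laws of Goodman [14] and Davydov and Paulauskas [15].

## II. Preparation work

### A. Online quantum state reconstruction problem

Let $\mathcal S$ be the set of $d\times d$ density matrices and $\Pi$ the Frobenius projection onto it. Frobenius and Euclidean norms are written $|\cdot|$. Let $E$ be the real space of traceless Hermitian matrices, with closed unit ball $\mathbb B$.

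Time is counted from the moment the window is full. The sampling map is
$$\mathcal A\rho=(\operatorname{tr}M_l\rho,\dots,\operatorname{tr}M_1\rho)^T,$$
with Hermitian $M_j$. Put $A=\mathcal A|_E$ and assume $A\ne0$. The hidden space is $H=\ker A$, and the visible space $V$ is its orthogonal complement in $E$. The data are
$$b_k=\mathcal A\rho_*+f_k+\sigma\omega_k,\qquad |f_k|\le c_0\beta_0^k,\quad 0<\beta_0<1. \tag{1}$$
The deterministic term $f_k$ allows the true state to relax to $\rho_*$. Two noise models are covered:

- *Independent noise:* the $\omega_k$ are independent $N(0,I_l)$ vectors.
- *Sliding noise:* $\omega_k=(\xi_{k-l+1},\dots,\xi_k)^T$, with independent $N(0,1)$ variables $\xi_j$.

In both, the noise is defined for all integer times. As in [1], the normalized distance is $D(\rho_*,\rho)=|\rho-\rho_*|^2/|\rho_*|^2$.

### B. Online optimization algorithm OPG-ADMM

Let $\alpha,\gamma>0$ and $0<\theta\le\|\mathcal A\|_{\rm op}^{-2}$. The updates are
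$$\begin{aligned}
\rho_k&=\Pi\big(\rho_{k-1}-\theta\mathcal A^\dagger(\mathcal A\rho_{k-1}+e_{k-1}-b_k-\lambda_{k-1}/\alpha)\big),\\
e_k&=\arg\min_e\Big\{\tfrac1{2\gamma}|e|^2+\tfrac\alpha2|\mathcal A\rho_k+e-b_k-\lambda_{k-1}/\alpha|^2\Big\},\\
\lambda_k&=\lambda_{k-1}-\alpha(\mathcal A\rho_k+e_k-b_k).
\end{aligned}$$
They imply $e_k=\gamma\lambda_k$ for $k\ge1$. We assume this also for $k=0$, with $|e_0|\le c_0$. Since $\Pi$ ignores multiples of the identity, setting $\varepsilon=1/(\alpha\gamma)$ gives
$$\begin{aligned}
\rho_k&=\Pi\big(\rho_{k-1}-\theta A^\dagger(\mathcal A\rho_{k-1}-b_k+(1-\varepsilon)e_{k-1})\big),\\
(1+\varepsilon)e_k&=\varepsilon e_{k-1}+b_k-\mathcal A\rho_k .
\end{aligned}\tag{2}$$
Thus $e_k$ is a convex combination of $e_{k-1}$ and $b_k-\mathcal A\rho_k$, and
$$\mathbb E|e_k|\le c(1+\sigma)\quad\text{uniformly in }k\text{ and }\alpha. \tag{3}$$

### C. Online optimization algorithm KF-QSE

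The update is
$$\rho_k=\Pi\big(\rho_{k-1}-A^\dagger(I+\mathcal A\mathcal A^\dagger)^{-1}(\mathcal A\rho_{k-1}-b_k)\big). \tag{4}$$
Conditions on $e_0$ below are void for this algorithm.

## III. Main results

### A. Drift of the two algorithms with fixed parameters

In (2) or (4), set $f_k=0$ and replace $\Pi$ by the identity. The resulting linear recursion has a stationary solution $\rho_*+\sigma z_k$ with $z_k\in V$ (Lemma 1). Let $\Sigma$ be the covariance of $z_k$, and define the *noise ellipsoid* $\mathcal E=\Sigma^{1/2}\mathbb B\subset V$. It depends on the algorithm but not on $\sigma$. Define
$$\mathcal F_s=\{\rho\in\rho_*+H:\ \rho+s\mathcal E\subset\mathcal S\},\qquad R=\max\{s:\mathcal F_s\ne\emptyset\}. \tag{5}$$
These compact convex sets decrease with $s$, and $\mathcal F_0$ consists of the states that fit the noiseless data. Theorems 1–3 use the following condition, which gives $0<R<\infty$.

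**Condition (P).** $\mathcal F_0$ contains a positive definite state.

The true state itself may be pure. The *sweeping curve* from $\Gamma(0)\in\mathcal F_0$ is the unique locally Lipschitz curve on $[0,R)$ such that
$$\Gamma(s)\in\mathcal F_s,\qquad \langle\Gamma'(s),\rho-\Gamma(s)\rangle\ge0\quad\text{for a.e. }s\text{ and all }\rho\in\mathcal F_s. \tag{6}$$
It moves only when the boundary of $\mathcal F_s$ pushes it. Put $s_k=\sigma\sqrt{2\ln k}$.

**Theorem 1.** Assume (P) and fix $0<S<R$. For either algorithm there are $\beta\in(0,1)$ and an almost surely finite random variable $\Xi$ with the following properties. They hold simultaneously for all $\sigma\in(0,\frac12]$, all initial states, all $f$ as in (1), and all $k\ge3$ with $s_k\le S$.

(a) If $f=0$, $e_0=0$ and $\rho_0\in\mathcal F_0$, then, with $\Gamma(0)=\rho_0$,
$$|\rho_k-\Gamma(s_k)-\sigma z_k|\le\Xi\,\sigma\ln\ln k. \tag{7}$$

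(b) In general, the run with $\sigma=0$ converges geometrically to some $\bar\rho\in\mathcal F_0$. With $\Gamma(0)=\bar\rho$,
$$|\rho_k-\Gamma(s_k)-\sigma z_k|\le\Xi\big(\sigma\ln(1/\sigma)+\beta^k\big). \tag{8}$$

Let $Q$ be the projector onto $\ker\rho_*$, and let $h_*$ be the element of least norm in
$$\mathcal K=\{h\in H:\ Q(h+u)Q\succeq0\ \text{ for all }u\in\mathcal E\}.$$
Since $\mathcal E=-\mathcal E$, we have $h_*\ne0$ exactly when $Q\mathcal EQ\ne\{0\}$.

**Theorem 2.** Assume (P), $f=0$, $e_0=0$ and $\rho_0=\rho_*$. If $k\to\infty$ and $\sigma^2\ln k\to0$, then
$$\frac{D(\rho_*,\rho_k)}{\sigma^2\ln k}\longrightarrow\frac{2|h_*|^2}{|\rho_*|^2}\quad\text{in probability.} \tag{9}$$
Moreover, $\operatorname{dist}(\rho_*,\mathcal F_s)\ge s|h_*|$ for $0\le s\le R$.

**Theorem 3.** Assume (P). For either algorithm and every $\eta>0$,
$$\lim_{\sigma\to0}\ \sup_{\rho_0}\ \sup_{k\ge\exp(R^2/(2\sigma^2))}\mathbb P\big(\operatorname{dist}(\rho_k,\mathcal F_R)>\eta\big)=0. \tag{10}$$

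### B. OPG-ADMM with a growing penalty

For a run of length $T$, the penalty prescribed in [1] is $\alpha=\sqrt T$. The next theorem covers this choice. It does not need (P), and it allows $H=\{0\}$.

**Theorem 4.** Fix $\sigma,\gamma,\theta>0$, and run OPG-ADMM for $T$ steps with penalty $\alpha_T\to\infty$. There is a stationary sequence of random states $\tilde\rho_k$, determined by $A$, $\theta\sigma$ and the noise alone, such that
$$\mathbb E|\rho_T-\tilde\rho_T|\to0$$
for every true state and every initial state. Furthermore, $\lim_{T\to\infty}\mathbb E\,D(\rho_*,\rho_T)>0$.

## IV. Proof of the theorems

### A. Proof of Theorem 1

Lemma 1 gives the common energy inequality, and Lemma 2 is an error bound for the sets (5). Lemma 3 shows that noise which repeatedly fills an ellipsoid pushes the estimate near the corresponding set. Lemma 4 determines how large that ellipsoid is at time $k$.

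We translate by $\rho_*$. Write $x_k=\rho_k-\rho_*$, $\mathcal C=\mathcal S-\rho_*$ and $\mathcal C_s=\mathcal F_s-\rho_*$, and translate $\Gamma$ likewise. The diameter of $\mathcal C$ is $\sqrt2$.

For OPG-ADMM put $X_k=(x_k,e_k)$ and $\mathcal Y=V\times\mathbb R^l$, and identify $x$ with $(x,0)$. For KF-QSE put $X_k=x_k$ and $\mathcal Y=V$. Let $n_k\in E$ be the matrix subtracted by the projection. Both algorithms take the form
$$X_k=\mathcal LX_{k-1}+B(f_k+\sigma\omega_k)-Jn_k, \tag{11}$$
$$x_k\in\mathcal C,\qquad\langle n_k,x_k-x\rangle\ge0\quad(x\in\mathcal C), \tag{12}$$
with linear maps $\mathcal L,B,J$. The map $\mathcal L$ is the identity on $H$ and restricts to a map $L$ of $\mathcal Y$. The range of $B$ lies in $\mathcal Y$, and $Jn$ has the same $H$-component as $n$.

**Lemma 1.** There is a Euclidean norm $\|\cdot\|$ with $\|h+y\|^2=|h|^2+\|y\|^2$ on $H\oplus\mathcal Y$ such that $\|L\|<1$ and
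$$X'=\mathcal LX-Jn\quad\Longrightarrow\quad\|X'\|^2\le\|X\|^2-2\langle n,x'\rangle. \tag{13}$$
The $V$-component $z_k$ of $Z_k=\sum_{j\ge0}L^jB\omega_{k-j}$ has covariance $\Sigma\neq0$.

**Proof.** For KF-QSE, $\mathcal L=I-G$ with $G=A^\dagger(I+\mathcal A\mathcal A^\dagger)^{-1}A$. Here $0\preceq G\prec I$ and $\ker G=H$. The Frobenius norm works, because $|x|^2\ge|x'+n|^2\ge|x'|^2+2\langle n,x'\rangle$.

For OPG-ADMM put $P=I-\theta A^\dagger A\succeq0$ and $\delta=e'-e$. The relation in (13) says
$$Ax'=-(e'+\varepsilon\delta),\qquad -n=P(x'-x)-\theta A^\dagger(\delta+\varepsilon e').$$
Let $F(X)=\langle Px,x\rangle+\theta(1+\varepsilon^2)|e|^2$. Then
$$\begin{aligned}
-2\langle n,x'\rangle&=2\langle P(x'-x),x'\rangle+2\theta\langle\delta+\varepsilon e',e'+\varepsilon\delta\rangle\\
&\ge F(X')-F(X)+\theta(1+\varepsilon)^2|\delta|^2+2\theta\varepsilon|e'|^2 .
\end{aligned}$$
Define $\|X\|^2=F(X)+\theta|Ax+e|^2$. This form is positive definite and splits as required. Since $Ax'+e'=-\varepsilon\delta$,
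$$\|X'\|^2+\theta|\delta|^2+2\theta\varepsilon|e'|^2\le\|X\|^2-2\langle n,x'\rangle .$$
If $n=0$ and $0\ne X\in\mathcal Y$, then either $(\delta,e')\ne0$ or $X'=0$. In both cases $\|X'\|<\|X\|$, so $\|L\|<1$.

Suppose $z_k\equiv0$. For KF-QSE this gives $A^\dagger(I+\mathcal A\mathcal A^\dagger)^{-1}\omega_k=0$. For OPG-ADMM, write $Z_k=(0,v_k)$. Then $A^\dagger\omega_k=(1-\varepsilon)A^\dagger v_{k-1}$ and $(1+\varepsilon)A^\dagger v_k=A^\dagger v_{k-1}$, so stationarity forces $A^\dagger\omega_k=0$. Both conclusions contradict $A\ne0$. ∎

Apply (13) to the difference of two runs with the same data and use (12). This shows that each step is nonexpansive. A step is also Lipschitz in $b_k$, so any two runs satisfy
$$\|X_k-X_k'\|\le\|X_{k-1}-X'_{k-1}\|+c|b_k-b'_k|. \tag{14}$$

Fix $S_1\in(S,R)$. By (P), $H$ contains an interior point of $\mathcal C$. A convex combination of it with a point of $\mathcal C_R$ gives $c_\circ\in H$ and $r>0$ with
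$$c_\circ+S_1\mathcal E+r\mathbb B\subset\mathcal C. \tag{15}$$

**Lemma 2.** There is $\Lambda$ such that, for $0\le s\le t\le S_1$, $h\in H$ and $\delta\ge0$,
$$h+s\mathcal E\subset\mathcal C+\delta\mathbb B\quad\Longrightarrow\quad\operatorname{dist}(h,\mathcal C_t)\le\Lambda(t-s+\delta).$$

**Proof.** Put $\delta'=\delta+(t-s)\max_{u\in\mathcal E}|u|$, so that $h+t\mathcal E\subset\mathcal C+\delta'\mathbb B$. Let $\tau=\delta'/(r+\delta')$. Since $(1-\tau)\delta'=\tau r$, convexity and (15) give $(1-\tau)h+\tau c_\circ\in\mathcal C_t$. This point is within $\tau(\sqrt2+\delta')\le(1+\sqrt2/r)\delta'$ of $h$. ∎

In particular, $\mathcal C_s$ is $\Lambda$-Lipschitz in the Hausdorff distance on $[0,S_1]$. Moreau's theorem [10] states that, for a $\Lambda$-Lipschitz family of nonempty closed convex sets, (6) has a unique absolutely continuous solution from each point of the initial set, and this solution is $\Lambda$-Lipschitz. So $\Gamma$ is well defined.

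When $f=0$, decompose $X_j=\sigma Z_j+h_j+y_j$ with $h_j\in H$ and $y_j\in\mathcal Y$. From (11),
$$|h_j-h_{j-1}|\le|n_j|,\qquad\|y_j\|\le\|L\|\,\|y_{j-1}\|+c|n_j|. \tag{16}$$
For every $g\in H$, the sequence $g+\sigma Z_j$ solves (11) with $n_j=0$. Hence (13) gives
$$|h_j-g|^2+\|y_j\|^2\le|h_{j-1}-g|^2+\|y_{j-1}\|^2-2\langle n_j,x_j-g-\sigma z_j\rangle. \tag{17}$$
Define $U_j(s)=\big(\operatorname{dist}(h_j,\mathcal C_s)^2+\|y_j\|^2\big)^{1/2}$. Constants in $\lesssim$ do not depend on $\sigma$, the time or the initial state.

**Lemma 3.** Let $f=0$ and $0\le s'\le s\le S_1$. Suppose $\sigma z_j\in s\mathcal E$ for $i<j\le k$, and put $u=U_i(s)$.

(a) $U_j(s)$ is nonincreasing for $i\le j\le k$.

(b) $\sum_{i<j\le k}(|n_j|+\|y_j\|)\lesssim u(1+u)$.

(c) If $(i,k]$ contains $N$ disjoint intervals $I$, each with $\operatorname{conv}\{\sigma z_j:j\in I\}\supset s'\mathcal E$, then
$$U_k(s)\lesssim s-s'+u(1+u)/N.$$

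**Proof.** For $g\in\mathcal C_s$ the inner product in (17) is nonnegative by (12). This gives (a).

Let $g_0$ be the point of $\mathcal C_s$ nearest to $h_i$, and put $g=(1-\tau)g_0+\tau c_\circ$ with $0<\tau\le1$. Then $g+\sigma z_j+\tau r\mathbb B\subset\mathcal C$, so the inner product in (17) is at least $\tau r|n_j|$. Summation gives
$$2\tau r\sum_{i<j\le k}|n_j|\le(u+\sqrt2\,\tau)^2.$$
Choose $\tau=u/(1+u)$, or let $\tau\downarrow0$ if $u=0$. Summing the second inequality of (16) completes (b).

By (b), on one of the $N$ intervals $I$ the sum of $|n_j|+\|y_j\|$ is some $\delta\lesssim u(1+u)/N$. Fix $m\in I$. For every $j\in I$, (16) gives $|h_m+\sigma z_j-x_j|\lesssim\delta$. Taking convex hulls yields $h_m+s'\mathcal E\subset\mathcal C+c\delta\mathbb B$. Lemma 2 gives $U_m(s)\lesssim s-s'+\delta$, and (a) gives (c). ∎

Let $q=\operatorname{rank}\Sigma$ and $a_k=\sqrt{2\ln k}$. For large $k$ put
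$$a_k^+=\sqrt{2\ln k+(q+2)\ln\ln k},\qquad a_k^-=\sqrt{2\ln k-13\ln\ln k}.$$

**Lemma 4.** Almost surely, for all large $k$:

(a) $z_j\in a_k^+\mathcal E$ for $1\le j\le k$.

(b) $\operatorname{conv}\{z_j:j\in I\}\supset a_k^-\mathcal E$ for every interval $I\subset[1,k]$ of $\lfloor k/\lceil\ln k\rceil\rfloor$ integers.

**Proof.** Choose coordinates on the range of $\Sigma$ in which $z_j\sim N(0,I_q)$ and $\mathcal E$ is the unit ball. The chi-square tail gives $\mathbb P(|z_j|>a_j^+)\lesssim1/(j\ln^2j)$. The Borel–Cantelli lemma and $a_k^+\uparrow\infty$ give (a).

In both noise models, $z_j=\sum_{i\ge0}G_i\xi_{j-i}$, with independent standard Gaussian innovations and geometrically decaying $G_i$. Let $z_j'$ retain the terms $i<m=\lceil\ln^2k\rceil$. The omitted variance is smaller than any power of $1/k$. By Markov's inequality and Borel–Cantelli, eventually $\max_{1\le j\le k}|z_j-z'_j|\le1/k$.

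Put $t=\sqrt{2\ln k-12\ln\ln k}$. For a unit vector $v$, the variance of $\langle v,z_j'\rangle$ is at least $1-1/k$, so
$$\mathbb P(\langle v,z'_j\rangle>t)\gtrsim(\ln k)^{11/2}/k.$$
Each $I$ contains at least $k/(2\ln^3k)$ indices spaced $m$ apart, and the corresponding $z'_j$ are independent. Thus
$$\mathbb P\big(\max_{j\in I}\langle v,z'_j\rangle\le t\big)\le\exp\big(-c(\ln k)^{5/2}\big).$$
This remains summable after a union bound over at most $k$ intervals and a $1/k$-net of the sphere with at most $(3k)^q$ points. Using (a) to pass from the net to all unit $v$, eventually
$$\max_{j\in I}\langle v,z_j\rangle\ge t-(1+a_k^+)/k\ge a_k^- .$$
This inequality between support functions is (b). ∎

**Proof of Theorem 1(a).** From now on, constants may depend on the noise realization. Choose $k_0$ beyond which Lemma 4 holds and $a_k^+\le(S_1/S)a_k$. The noiseless run is constant, so (14) gives $\|X_k-X_0\|\lesssim\sigma$ for $k\le k_0$. This proves (7) for those $k$.

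Let $k\ge k_0$ with $s_k\le S$, and put $t_k=\sigma a_k^+\le S_1$. Lemma 2 gives
$$U_0(t_k)\le\Lambda t_k+\sigma\|Z_0\|\lesssim\sigma a_k\lesssim1 .$$
Lemma 3(c) with $N=\lceil\ln k\rceil$ now yields
$$U_k(t_k)\lesssim\sigma(a_k^+-a_k^-)+\frac{\sigma a_k}{\ln k}\lesssim\frac{\sigma\ln\ln k}{a_k}. \tag{18}$$

Set $W_k=|h_k-\Gamma(t_k)|^2+\|y_k\|^2$. For $k>k_0$, use (17) with $g=\Gamma(t_k)$ to obtain
$$W_k-W_{k-1}\le2\int_{t_{k-1}}^{t_k}\langle\Gamma'(s),\Gamma(s)-h_{k-1}\rangle\,ds .$$
Let $p$ be the point of $\mathcal C_{t_k}$ nearest to $h_{k-1}$. It belongs to $\mathcal C_s$ throughout this integral. By (6), the integrand is at most $\langle\Gamma'(s),p-h_{k-1}\rangle\le\Lambda|p-h_{k-1}|$. Also
$$|p-h_{k-1}|\le U_{k-1}(t_{k-1})+\Lambda(t_k-t_{k-1}),\qquad t_k-t_{k-1}\lesssim\frac{\sigma}{ka_k}.$$
Together with (18), these estimates give
$$W_k-W_{k-1}\lesssim\frac{\sigma^2\ln\ln k}{k\ln k}.$$
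Since $W_{k_0}\lesssim\sigma^2$, summation gives $W_k\lesssim\sigma^2(\ln\ln k)^2$. Finally, $|\Gamma(t_k)-\Gamma(s_k)|\lesssim\sigma$, and (7) follows. ∎

**Proof of Theorem 1(b).** First let $\sigma=0$ and $f=0$. Apply Lemma 3(c) with $s=s'=0$ and one-point intervals. For a fixed large $N$, it gives $U_{i+N}(0)\le U_i(0)/2$. By Lemma 3(b) and (16), $X_k$ converges geometrically to a point of $\mathcal C_0$, uniformly over bounded initial values.

Next let $X^0_k$ be the noiseless run with transient $f$. It is bounded, by (3). Switching off $f$ after time $i$ changes all later iterates by $O(\beta_0^i)$, by (14). Hence all $X_k^0$ with $k\ge2i$ lie exponentially close, in $i$, to one point of $\mathcal C_0$. It follows that $\|X^0_k-\bar x\|\lesssim\beta^k$ for some $\bar x\in\mathcal C_0$ and a uniform $\beta\in[\beta_0,1)$.

Let $X'_k$ be the noisy run from $\bar x$ with $f=0$, to which part (a) applies. Up to a time $i\le k$, compare $X$ with $X^0$ and $X'$ with $\bar x$. After time $i$, compare $X$ with $X'$. By (14) and the strong law of large numbers,
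$$\|X_k-X'_k\|\lesssim\sigma\sum_{j=1}^{i}|\omega_j|+\beta^i\lesssim\sigma i+\beta^i .$$
Take $i=\min\{k,\lceil\ln\sigma/\ln\beta\rceil\}$. Since $s_k\le S$ implies $\ln\ln k\lesssim\ln(1/\sigma)$, we obtain (8). ∎

### B. Proof of Theorem 2

Compressing (5) by $Q$ gives $\mathcal C_s\subset s\mathcal K$ for $0<s\le R$. So the closed convex set $\mathcal K$ is nonempty, and the distance bound follows.

We next show that $\Gamma(s)/s\to h_*$ as $s\downarrow0$. Take $c_1\in H$ with $\rho_*+c_1\succ0$, and set $g=h_*+\eta c_1$ with $0<\eta\le1$. On the range of $Q$, the matrices $Q(g+u)Q$ are positive definite, uniformly in $u\in\mathcal E$. The Schur complement criterion therefore gives $sg\in\mathcal C_s$ for all small $s$.

Since $\Gamma(s)/s\in\mathcal K$, minimality of $h_*$ gives $\langle h_*,\Gamma(s)/s-h_*\rangle\ge0$. Also $|\Gamma(s)/s|\le\Lambda$. Thus (6) yields, for almost every small $s$,
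$$\frac12\frac d{ds}|\Gamma(s)-sg|^2\le-s\langle g,\Gamma(s)/s-g\rangle\le c\eta s,$$
with $c$ independent of $\eta$. Integrating and letting $\eta\downarrow0$ proves the claim.

By (7) and the stationarity of $z_k$,
$$\frac{x_k}{s_k}=\frac{\Gamma(s_k)}{s_k}+\frac{z_k}{a_k}+O\Big(\frac{\Xi\ln\ln k}{a_k}\Big)\longrightarrow h_*$$
in probability. This gives (9). ∎

### C. Proof of Theorem 3

By compactness, choose $0<S'<S<R$ with $\mathcal C_{S'}\subset\mathcal C_R+\frac\eta2\mathbb B$. Let $N=\lfloor\exp(S^2/(2\sigma^2))\rfloor$. For small $\sigma$ we have $s_N\in[S',S]$.

Restart the analysis at time $k-N\ge0$. The shifted noise has the original law, and the shifted transient obeys (1). By (3), after enlarging $c_0$, the event $|e_{k-N}|\le c_0$ has probability as close to one as desired. Theorem 1(b) holds simultaneously for all initial states, so it applies even though $X_{k-N}$ depends on the noise. On that event,
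$$\operatorname{dist}(x_k,\mathcal C_R)\le\eta/2+\sigma|z_k|+\Xi'\big(\sigma\ln(1/\sigma)+\beta^N\big).$$
The laws of $z_k$ and $\Xi'$ do not depend on $k$, $\sigma$ or $\rho_0$. This proves (10). ∎

If $H\ne\{0\}$ and $\mathcal F_R$ is a single state, the exponent $R^2/2$ is sharp. Indeed, for each $S<R$, (15) shows that $\mathcal F_S$ contains a ball of $\rho_*+H$. A sweeping curve starting in this ball is constant on $[0,S]$, so by (7) the initial state is retained until time $\exp(S^2/(2\sigma^2))$.

The proofs of Theorems 1 and 3 use only compactness, convexity and the interior point in (P). They therefore hold for other compact convex constraints. They also cover projected gradient descent, which is (2) with $\varepsilon=1$.

### D. Proof of Theorem 4

We first show that the true state drops out of the recursion as $\alpha\to\infty$, and then that the remaining recursion forgets its past. Substituting the second line of (2), at time $k-1$, into the first gives, for $k\ge2$,
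$$\rho_k=\Pi\big(\rho_{k-1}+\theta A^\dagger(b_k-b_{k-1})+\varepsilon\theta A^\dagger(2e_{k-1}-e_{k-2})\big). \tag{19}$$
Define the nonexpansive maps $\Phi_k(\rho)=\Pi\big(\rho+\theta\sigma A^\dagger(\omega_k-\omega_{k-1})\big)$.

**Lemma 5.** There are distinct states $\chi_+,\chi_-$ such that, for each sign and every $\eta>0$, the event $\Phi_2\Phi_1(\mathcal S)\subset\chi_\pm+\eta\mathbb B$ has positive probability.

**Proof.** Since $A\neq0$, there is $\mu<0$ with $M=A^\dagger v\ne0$, where $v=(1,\mu,\dots,\mu^{l-1})^T$. In both noise models, every multiple of $(v,\mu v,\mu^2v)$ lies in the support of $(\omega_0,\omega_1,\omega_2)$. So the pair of increments $(tM,t\mu M)$ lies in the support for every real $t$.

Let $\chi_+$ and $\chi_-$ be the maximally mixed states on the top and bottom eigenspaces of $M$. These spaces are orthogonal, because $M$ is traceless and nonzero. For $t>0$ put
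$$\rho'=\Pi(\rho+tM),\qquad\rho''=\Pi(\rho'+t\mu M).$$
The projection inequalities, tested with $\chi_+$ and $\chi_-$, give
$$0\le t\langle M,\chi_+-\rho'\rangle\le2,\qquad 0\le t\mu\langle M,\chi_--\rho''\rangle\le\langle\rho''-\rho',\chi_--\rho''\rangle\le2.$$
Take any joint limit point of $(\rho',\rho'')$ as $t\to\infty$, allowing $\rho$ to vary. In the limit, $\rho'$ is supported on the top eigenspace and $\rho''$ on the bottom one. Both $\rho'$ and $\chi_-$ are then orthogonal to $\chi_--\rho''$, and so
$$0\le\langle\rho''-\rho',\chi_--\rho''\rangle=-|\rho''-\chi_-|^2 .$$
Thus $\rho''\to\chi_-$ uniformly in $\rho$. Lipschitz dependence on the increments gives the assertion for $\chi_-$. Replacing $M$ by $-M$ gives it for $\chi_+$. ∎

**Proof of Theorem 4.** Translates of the events in Lemma 5 by multiples of $l+2$ are independent. By nonexpansiveness, the nested compact sets $\Phi_k\cdots\Phi_{k-N+1}(\mathcal S)$ therefore shrink almost surely to a point $\tilde\rho_k$ as $N\to\infty$. Their expected diameter $\Delta_N$ does not depend on $k$ and tends to zero.

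The sequence $\tilde\rho_k$ is stationary and does not involve $\rho_*$ or $\rho_0$. Comparing (19) with $\Phi_k$ over the last $N$ steps, and using (3), gives
$$\mathbb E|\rho_T-\tilde\rho_T|\le\Delta_N+cN\big((\gamma\alpha_T)^{-1}+\beta_0^{T-N}\big).$$
Let $T\to\infty$ and then $N\to\infty$. Finally, the support of the law of $\tilde\rho_0$ contains both $\chi_+$ and $\chi_-$. Hence
$$\mathbb E\,D(\rho_*,\rho_T)\to\mathbb E|\tilde\rho_0-\rho_*|^2/|\rho_*|^2>0.\qquad∎$$

Consequently, the $O(T^{-1/2})$ bound of [1, Theorem 2] cannot hold at fixed positive noise when its reference state is the true state, as it is in the simulation of [1]. Theorem 4 is asymptotic and does not conflict with the finite run reported there.

## V. An exactly solvable two-qubit experiment

Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices, with juxtaposition denoting a tensor product. Both qubits precess about the $y$-axis by $\pi/3$ per sample, $\mathsf{ZZ}$ is measured, and $l=3$. Then
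$$M_j=T_0+T_1\cos\tfrac{2\pi(j-1)}3+T_2\sin\tfrac{2\pi(j-1)}3,$$
where
$$T_0=\tfrac12(\mathsf{ZZ}+\mathsf{XX}),\quad T_1=\tfrac12(\mathsf{ZZ}-\mathsf{XX}),\quad T_2=\tfrac12(\mathsf{XZ}+\mathsf{ZX}).$$
Put $P_\pm=(I\pm\mathsf{YY})/2$. We have $T_0^2=P_-$, $T_1^2=T_2^2=P_+$ and $T_1T_2=-T_2T_1$. The eigenvectors $\phi_\pm$ of $T_0$ with eigenvalues $\pm1$ are Bell states.

Take $\rho_*=(I+tT_0)/4$ with $0\le t\le1$. This state is invariant under the precession. It is separable, being a mixture of $I/4$, $(I+\mathsf{ZZ})/4$ and $(I+\mathsf{XX})/4$. Condition (P) holds because $\mathsf{YY}\in H$ and $\rho_*-\eta\mathsf{YY}\succ0$ for small $\eta>0$.

Write $z_k=z^0T_0+z^1T_1+z^2T_2$. Let $a^2=\operatorname{Var}z^0$, and let $b^2$ be the largest eigenvalue of the covariance of $(z^1,z^2)$. We claim that
$$R=\frac{2-t}{4(a+b)},\qquad\mathcal F_R=\{\hat\rho\},\qquad\hat\rho=\frac t2|\phi_+\rangle\langle\phi_+|+R(aP_-+bP_+). \tag{20}$$

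Every $u\in\mathcal E$ satisfies $u\succeq-aP_--bP_+$, so $\hat\rho$ attains the stated radius. For the converse, let $(v_1,v_2)$ be a unit eigenvector for $b^2$, and let $\psi_\pm$ be the $\pm1$ eigenvectors of $v_1T_1+v_2T_2$. The vectors $\phi_-,\psi_+,\psi_-$ are eigenvectors of suitable elements of $\mathcal E$, with eigenvalues $-a,-b,-b$.

Hence any $\rho\in\mathcal F_s$ has diagonal entries at least $sa,sb,sb$ at these vectors. Its entry at $\phi_+$ exceeds that at $\phi_-$ by $t/2$. Taking the trace gives $1\ge t/2+2s(a+b)$. At equality, each of the three vectors lies in the kernel of the corresponding $\rho+su\succeq0$. It is therefore an eigenvector of $\rho$, which forces $\rho=\hat\rho$. This proves (20).

It remains to compute $a$ and $b$. The nonzero eigenvalues of $A^\dagger A$ are $\nu=6$ on $T_0$ and $\nu=3$ on $T_1,T_2$, and $|T_i|^2=2$. A mode with unit left singular vector $w$ obeys $\zeta_k=p\zeta_{k-1}+g\langle w,\omega_k\rangle$, where

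- $p=1/(1+\nu)$ and $g=\sqrt\nu/(1+\nu)$ for KF-QSE;
- $p=1-\nu/6$ and $g=\sqrt\nu/6$ for OPG-ADMM with $\alpha\gamma=1$ and $\theta=1/6$.

Its variance is $g^2/(1-p^2)$ for independent noise. Sliding noise multiplies this by $\sum_{i,j}w_iw_jp^{|i-j|}$. That factor is $(3+4p+2p^2)/3$ for $w=(1,1,1)^T/\sqrt3$, and its maximum on the orthogonal plane is $1-p^2$.

For $t=0$, (20) gives $\operatorname{tr}(\hat\rho\,\mathsf{YY})=(b-a)/(a+b)$. For $t=1$, it gives the Bell fidelity $\langle\phi_+|\hat\rho|\phi_+\rangle=\frac12+\frac a{4(a+b)}$.

| Algorithm | Noise | $a^2$ | $b^2$ | $\operatorname{tr}(\hat\rho\,\mathsf{YY})$, $t=0$ | Bell fidelity, $t=1$ |
|---|---|---|---|---|---|
| KF-QSE | independent | $1/16$ | $1/10$ | $+0.117$ | $0.610$ |
| KF-QSE | sliding | $59/784$ | $3/32$ | $+0.055$ | $0.618$ |
| OPG-ADMM | independent | $1/12$ | $1/18$ | $-0.101$ | $0.638$ |
| OPG-ADMM | sliding | $1/12$ | $1/24$ | $-0.172$ | $0.646$ |

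At $t=0$ the data are pure noise, yet by Theorem 3 the two algorithms settle on correlations of opposite signs. At $t=1$ both limiting states are entangled, since a separable state has Bell fidelity at most $1/2$. These conclusions hold for arbitrarily small noise, even when the algorithms start at the true state.

For $t=1$ we also have $\mathcal K=\{h\in H:\langle-\mathsf{YY}/4,h\rangle\ge a\}$, so $h_*=-a\mathsf{YY}$. Since $|\rho_*|^2=3/8$, Theorem 2 gives the initial growth
$$D(\rho_*,\rho_k)\sim\tfrac{64}3a^2\sigma^2\ln k .$$

## VI. Conclusion

Under condition (P) and with fixed parameters, OPG-ADMM and KF-QSE move the unmeasured part of the estimate along a sweeping curve. At small noise they reach the states of largest noise margin after about $\exp(R^2/(2\sigma^2))$ samples. These states depend on the algorithm and can carry correlations and entanglement that the true state lacks. With a penalty that grows with the horizon, OPG-ADMM loses the measured part as well.

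Two cases remain open: the selection within $\mathcal F_R$ when it contains several states, and the drift when every data-consistent state is singular.
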